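# Exact Goldstein Stationarity for Almost Every Linear Tilt under Heavy-Tailed Zeroth-Order Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods for nonconvex nonsmooth optimization find $(\delta,\epsilon)$-Goldstein stationary points at a cost that diverges as $\epsilon\to0$. We ask whether $\epsilon=0$ is attainable. In the worst case, no finite number of samples suffices. We show that polynomially many suffice when the objective contains a random linear term, with no regularity beyond Lipschitz continuity. Our algorithm makes $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ two-point queries, where $p\in(1,2]$ is the order of the bounded moment. With high probability, it finds a $(\delta,\epsilon)$-stationary point on every instance. Except with probability $\tilde{\mathcal O}(d^2\epsilon/\delta)$ over a fixed ball of admissible linear terms, it also certifies that the Goldstein subdifferential *contains* the ball of radius $\epsilon$ around the origin. This probability is optimal up to logarithms and the factor $d^2$. We extend the result to general distributions, including Gaussian and Pareto ones, and prove query lower bounds.

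## 1 Introduction

We study the stochastic problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\mathcal P}[F(x;\xi)], \tag{1}$$

where each $F(\cdot;\xi)$ is Lipschitz and its Lipschitz constant has a bounded moment of some order $p\in(1,2]$. Neither convexity nor smoothness is assumed, and only function values are observed.

Goldstein [1] proposed to look for a point with $0\in\partial_\delta f(x)$, meaning that some convex combination of gradients within distance $\delta$ of $x$ vanishes. Finite-time analyses relax this and allow the combination to have norm $\epsilon$ [2]. Heavy tails make the relaxation expensive to tighten. The ZOCOON method of Liu and Luo [3] has complexity $\mathcal O(d^{\frac{p}{2(p-1)}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$.

The experiments in [3] create heavy tails by adding a Pareto-distributed linear term to the objective. If this term is redrawn at every query, it is noise. If it is drawn once, it *tilts* the objective to $f(x)+\langle a,x\rangle$, and tilts tend to destroy degeneracies. The second reading suggests a question.

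> *For a typical tilt, can noisy function values yield an exact Goldstein stationary point in polynomially many queries?*

The difficulty is that the output depends on the tilt. Any fixed point is unlikely to be almost stationary without being stationary, but there are exponentially many well-separated candidates.

We answer the question affirmatively with the **z**eroth-**o**rder **t**ilt **a**nnealing (ZOTA) algorithm, which knows neither the tilt nor its distribution. Up to logarithms, it costs no more than the known methods for $(\delta,\epsilon)$-stationarity. For most tilts it replaces their conclusion $\mathbb B(0,\epsilon)\cap\partial_\delta f(x)\neq\emptyset$ by $\mathbb B(0,\epsilon)\subseteq\partial_\delta f(x)$. An inverse-polynomial choice of $\epsilon$ therefore gives a complexity bound with no accuracy parameter other than $\delta$. Table 1 compares the guarantees.

**Table 1.** Two-point query complexity, with $L$ and $\Delta$ fixed. In the last row the tilt is uniform on a ball of radius $\mu$, as in Theorem 1.

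| Method | Guarantee | Instances | Complexity | $p$ |
|---|---|---|---|---|
| ZOO2N [4] | $(\delta,\epsilon)$ | all | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ | $2$ |
| ZOCOON [3] | $(\delta,\epsilon)$ | all | $\mathcal O(d^{\frac p{2(p-1)}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ | $(1,2]$ |
| Any (Theorem 3) | $(\delta,0)$ | all | no finite bound | $(1,2]$ |
| ZOTA (Theorem 1) | $(\delta,0)$ | all but a fraction $\tilde{\mathcal O}(d^2\epsilon/(\delta\mu^2))$ of tilts | $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ | $(1,2]$ |

**Paper Organization.** Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 presents the algorithm, its analysis and the lower bounds. Section 5 states what remains open. Deferred proofs are in the appendix.

## 2 Related Work

With exact gradients, gradient sampling reaches $0\in\partial_\delta f(x)$ in the limit [5]. Zhang et al. [2] gave dimension-free rates for $\epsilon>0$, and Cutkosky et al. [6] attained the optimal stochastic rate by online-to-nonconvex conversion. Gradient-free methods were developed in [7, 8, 4]. Recent lower bounds cover exact gradients [9] and stochastic function values [10, 11]. All of these rates diverge as $\epsilon\to0$.

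For heavy-tailed noise, first-order Goldstein guarantees appear in [12, 13]. Zeroth-order guarantees are given in [3] for Lipschitz objectives and in [14] for smooth ones. Our descent subroutine is built from one round of ZOCOON.

Perturbing an instance at random is the premise of smoothed analysis [15], which has been applied to discrete optimization [16] and local search [17, 18]. In continuous optimization, generic tilts remove degeneracy from smooth [19] and semialgebraic [20] functions. Cortild and Cartis [21] derive smoothed bounds for classical methods and leave stochastic algorithms open. We know of no earlier polynomial bound for exact Goldstein stationarity of general Lipschitz functions. Linear perturbations that evolve randomly have been used in online prediction [22] and in stochastic localization [23].

## 3 Preliminaries

A query names two points and receives the values of $F(\cdot;\xi)$ at both, for one fresh $\xi$. We take $F$ measurable and $f$ finite, and write $r=p/(p-1)\ge2$. Balls $\mathbb B(x,t)$ are closed and Euclidean. The notation $\tilde{\mathcal O}$ hides logarithms and constants depending on $p$.

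**Assumption 1.** The Lipschitz constant $L(\xi)$ of $F(\cdot;\xi)$ satisfies $\mathbb E[L(\xi)^p]\le L^p$.

**Assumption 2.** The initial point satisfies $f(x_0)-\inf f\le\Delta$.

**Definition 1.** Let $\partial f$ be the Clarke subdifferential. The Goldstein subdifferential is the compact convex set $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y)$, and $\|\nabla f(x)\|_\delta$ is its distance from the origin. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\|\nabla f(x)\|_\delta\le\epsilon$. It *has margin $\epsilon$* if $\mathbb B(0,\epsilon)\subseteq\partial_\delta f(x)$.

For $c\in\mathbb R^d$, put $F^c(x;\xi)=F(x;\xi)+\langle c,x\rangle$ and $f^c=\mathbb EF^c$. Then $\partial_\delta f^c(x)=\partial_\delta f(x)+c$. A point with margin $\epsilon$ is thus $(\delta,0)$-stationary, and remains so under every further tilt of norm at most $\epsilon$.

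**Definition 2.** The set of *admissible tilts* is
$$\mathcal A=\{c: F^c\text{ satisfies Assumptions 1 and 2}\}.$$

Both assumptions bound a lower semicontinuous convex function of $c$, so $\mathcal A$ is closed and convex. Its diameter is at most $2L$, because $f^c$ is $L$-Lipschitz for every $c\in\mathcal A$.

**Definition 3.** A random vector $a$ is *$\sigma$-diffuse* if, for every $b\in\mathbb R^d$, the laws of $a$ and $a+b$ are within total variation distance $\|b\|/\sigma$.

A Gaussian with covariance $\sigma^2I$ is $\sigma$-diffuse. If the coordinates are independent with unimodal densities bounded by $\rho$, we may take $\sigma=1/(\rho\sqrt d)$. This includes Pareto coordinates.

We also use randomized smoothing.

**Lemma 1** ([24, Lemma 2.1], [7, Theorem 3.1]). *Let $h$ be $L$-Lipschitz, and let $h_\nu(x)$ be its average over $\mathbb B(x,\nu)$. Then $h_\nu$ is continuously differentiable and $|h_\nu-h|\le\nu L$. For $w$ uniform on the unit sphere,*
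$$\nabla h_\nu(x)=\frac d{2\nu}\mathbb E\big[(h(x+\nu w)-h(x-\nu w))w\big]\in\partial_\nu h(x).$$

## 4 Methodology

### 4.1 The Algorithm and Main Results

We write $H$ for an oracle given to a procedure, and $h=\mathbb EH$. For a known vector $b$, one query to $H$ simulates one query to $H^b$. The basic operation is a noisy version of Goldstein's alternative: a point is either nearly stationary or admits descent.

**Lemma 2.** *Let $0<\theta\le L$, $\|b\|\le4\sqrt d\,\theta$ and $\beta\in(0,1/2]$. There is a procedure $\mathrm{Step}(H,x,b,\theta)$ that makes at most $C_pd(L/\theta)^r\log^2(2/\beta)$ queries and returns either* STAY *or a point $y\in\mathbb B(x,\delta)$. If $H$ satisfies Assumption 1, then with probability at least $1-\beta$ the answer is correct, in the following sense:*

- *the answer* STAY *implies $\|\nabla h^b(x)\|_\delta\le\theta$;*
- *the answer $y$ implies $h^b(y)\le h^b(x)-\theta\delta/8$.*

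Fix $0<\epsilon\le\min\{L,\Delta/\delta\}$ and $q\in(0,1)$, and set
$$\theta_j=2^j\epsilon,\qquad W=\frac{\Delta}{\delta\epsilon},\qquad \ell=\Big\lceil\log_2\frac{8L^2}{q\epsilon^2}\Big\rceil,\qquad n_0=\ell^2\Big(\frac{L^2}{\epsilon^2}+8\ell\Big)+9W.$$
Every call to Step uses $\beta=2^{-\ell}/n_0$. Let $Q=C_pd(L/\epsilon)^r\log^2(2/\beta)$. Since $r\ge2$, a call at accuracy $\theta_j$ makes at most $4^{-j}Q$ queries.

ZOTA moves the tilt along a random walk that ends at the given instance. If the current point lacks margin, a small step of this walk creates descent with constant probability. The walk supplies no objective value on average, so the total descent is limited and the point has margin most of the time.

Checking every step at accuracy $\epsilon$ would be too costly. We therefore probe at coarse accuracies first, and let the walk take occasional large steps so that the coarse probes usually suffice.

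---

**Algorithm 1.** $\mathrm{Probe}_J(H,x,Z,j)$

1. For $i=J,J-1,\dots,j$, call $\mathrm{Step}(H,x,4\theta_iZ,\theta_i)$. If the answer is STAY, stop and return STAY.
2. Return the point produced by the last call.

---

**Algorithm 2.** Zeroth-Order Tilt Annealing (ZOTA)

**Input:** oracle $H$ and parameters $x_0,p,L,\Delta,\delta,\epsilon,q$.

For $J=0,\dots,\lfloor\log_2(L/\epsilon)\rfloor$, run the following *trial* from $x_0$, with $n=4^J$ and $u_0=0$.

1. Draw independently:
   - $K$ uniformly from $\{0,\dots,n-1\}$;
   - $Z_1,\dots,Z_n$ uniformly from $\{\pm1\}^d$;
   - $j_1,\dots,j_n$ from $\{0,\dots,J\}$ with probabilities $\lambda_j\propto6^{-j}$.

   Put $\zeta_k=4\theta_{j_k}Z_k$ and $S_k=\zeta_1+\dots+\zeta_k$.
2. For $k=1,\dots,K$:
   - Call $\mathrm{Probe}_J(H^{S_{k-1}-S_K},x_{k-1},Z_k,j_k)$.
   - Set $u_k=u_{k-1}+\langle\zeta_k,x_{k-1}-x_0\rangle$.
   - If the answer is a point $y$, set $x_k=y$ and subtract $\theta_{j_k}\delta/8$ from $u_k$. Otherwise set $x_k=x_{k-1}$.
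   - If $u_k>0$, reset $(x_k,u_k)=(x_0,0)$.
   - If this trial has made more than $123\ell WQ$ queries, abandon it.
3. Call $\mathrm{Probe}_J(H,x_K,Z,0)$ for $8\ell$ fresh uniform sign vectors $Z$. If every answer is STAY, stop and output $x_K$ as **certified**.

If no trial certifies, start from $x=x_0$ and repeatedly replace $x$ by $\mathrm{Step}(H,x,0,\epsilon)$. Output $x$ at the first STAY, or after $\lfloor8W\rfloor+1$ calls.

---

Let $\pi(a)$ be the probability that ZOTA, run on $H=F^a$, does not certify its output $\hat x$. Define
$$\Lambda=1500\,d\,\ell^2\sqrt{\Delta\epsilon/\delta}.$$

**Theorem 1.** *ZOTA makes at most*
$$150\,\ell^2WQ=\tilde{\mathcal O}\Big(d\,\Delta L^{\frac p{p-1}}\,\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}}\Big)$$
*queries. The following statements hold for every $F$.*

*(i) For every $a\in\mathcal A$, with probability at least $1-q$, the output is $(\delta,\epsilon)$-stationary for $f^a$ and, if certified, has margin $\epsilon$.*

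*(ii) If $\mathbb B(z,2\mu)\subseteq\mathcal A$ and $a$ is uniform on $\mathbb B(z,\mu)$, then*
$$\mathbb E[\pi(a)]\le\frac{\Lambda^2}{\mu^2}=\tilde{\mathcal O}\Big(\frac{d^2\Delta\epsilon}{\delta\mu^2}\Big).$$

The next result requires no ball of admissible tilts. It applies on the event that the realized objective satisfies the two assumptions.

**Theorem 2.** *For every $F$ and every $\sigma$-diffuse $a$,*
$$\mathbb E\big[\pi(a)\mathbf 1\{a\in\mathcal A\}\big]\le\frac{334\sqrt d\,\Lambda}{\sigma}=\tilde{\mathcal O}\bigg(\sqrt{\frac{d^3\Delta\epsilon}{\delta\sigma^2}}\bigg).$$

We record three consequences, assuming $\mu,\sigma\le\min\{L,\Delta/\delta\}$ to simplify the formulas.

*Exact stationarity.* In Theorem 1(ii), choose $\epsilon=\tilde\Theta(q\mu^2\delta/(d^2\Delta))$. Then $0\in\partial_\delta f^a(\hat x)$ with probability at least $1-2q$, and the number of queries is
$$\tilde{\mathcal O}\bigg(\frac{d\Delta}{\delta L}\Big(\frac{d^2L\Delta}{q\mu^2\delta}\Big)^{\frac{2p-1}{p-1}}\bigg). \tag{2}$$
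For a $\sigma$-diffuse tilt, replace $d^2/(q\mu^2)$ by $d^3/(q^2\sigma^2)$. The probability that $a\in\mathcal A$ and $0\notin\partial_\delta f^a(\hat x)$ is then at most $2q$.

*A squared rate in expectation.* In the setting of Theorem 1(ii), we have $\mathbb E\|\nabla f^a(\hat x)\|_\delta\le\epsilon\Lambda^2/\mu^2+qL$. Take $q=\epsilon^2/(2L^2)$. With the other parameters fixed, $N$ queries give expected residual $\tilde{\mathcal O}(N^{-\frac{2(p-1)}{2p-1}})$, the square of the rate in [3]. The prefactor is larger but remains polynomial.

*Almost every tilt.* Run ZOTA with $(2^{-i}\epsilon,2^{-i}q)$ for $i=1,2,\dots$ until it certifies. For every $a\in\mathcal A$, it returns a point that is not exactly stationary with probability at most $q$. By (ii), the probability of running forever integrates to zero on every sufficiently small interior ball. The boundary of a convex set is null, so the procedure stops almost surely for Lebesgue-almost every $a\in\mathcal A$.

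### 4.2 Convergence Analysis

We first remove the errors of Step. A correct answer always exists. Indeed, if the minimum-norm element $g$ of $\partial_\delta h^b(x)$ has norm above $\theta$, then moving to $x-\delta g/\|g\|$ decreases $h^b$ by at least $\delta\theta$ [1].

In the *idealized run*, every incorrect answer from a call with oracle $F^c$, $c\in\mathcal A$, is replaced by a correct one. The replacement is the point above if $\|g\|>\theta$, and STAY otherwise. There are at most $\min\{\ell,L/\epsilon\}$ trials, and each probe has at most $\ell$ levels. Hence ZOTA calls Step at most $n_0$ times, and the real and idealized runs agree except with probability $2^{-\ell}$. Lemmas 3 and 4 concern the idealized run.

For a unit vector $v$ and a uniform sign vector $Z$, we have $\mathbb E\langle Z,v\rangle^2=1$ and $\mathbb E\langle Z,v\rangle^4\le3$. The Paley–Zygmund inequality and symmetry give
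$$\mathbb P(\langle Z,v\rangle\ge1/2)\ge3/32. \tag{3}$$

**Lemma 3.** *If $c\in\mathcal A$ and $x$ does not have margin $\epsilon$ for $f^c$, then $\mathrm{Probe}_J(F^c,x,Z,0)$ returns a point with probability at least $3/32$.*

*Proof.* Some point of $\mathbb B(0,\epsilon)$ lies outside $\partial_\delta f^c(x)$. By strict separation, there is a unit vector $v$ with $\langle g,v\rangle>-\epsilon$ for all $g\in\partial_\delta f^c(x)$. On the event in (3), every level $i$ satisfies
$$\langle g+4\theta_iZ,v\rangle>2\theta_i-\epsilon\ge\theta_i.$$
Thus STAY is not a correct answer at any level. ∎

Fix a trial $J$, and let $\omega$ collect the variables drawn in its first step. Given $\omega$, let $\phi(c,\omega)$ be the probability that the trial fails to certify when run on $H=F^{c+S_K}$. Here $c$ is the tilt at which the walk *starts*.

**Lemma 4.** *Let $s=\theta_J$ and $R=14\ell s\sqrt d$. Then $\mathbb P(\max_{k\le n}\|S_k\|>R)\le2^{-\ell}$. For every $c$ with $\mathbb B(c,2R)\subseteq\mathcal A$,*
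$$\mathbb E_\omega[\phi(c,\omega)]\le\frac{80\,\ell\Delta\epsilon}{\delta s^2}+2\cdot2^{-\ell}.$$

We prove Lemma 4 in Appendix B.2. To obtain Theorem 1, we pass from a walk with a fixed start to a walk that ends at the given tilt.

*Proof of Theorem 1.* A probe makes at most $2Q$ queries. The total is therefore at most $\ell(123\ell W+2+16\ell)Q+9WQ\le150\ell^2WQ$.

(i) By Lemma 3, an idealized trial certifies a point without margin with probability at most $(29/32)^{8\ell}\le2^{-\ell}$. In the final descent phase, each move gains at least $\epsilon\delta/8$. That phase makes at most $8W$ moves, so it ends with a correct STAY. The total error probability is at most $(1+L/\epsilon)2^{-\ell}\le q$.

(ii) Replacing $F$ by $F^z$, we may assume $z=0$. Put $s_\mu=\mu/(56d\ell^{3/2})$. If $s_\mu<\epsilon$, then $\mu\le\Lambda$ and the claim is trivial. Otherwise choose $J$ with $s_\mu/2<\theta_J\le s_\mu$. This is one of the trials, since $\mu\le L/2$. It satisfies $R\le\mu/(4\sqrt{d\ell})$.

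Let $\mu'=\mu(1+\frac1{2d})$. The variables $a$ and $\omega$ are independent. By Lemmas 4 and 5(a), except with probability $2\cdot2^{-\ell}$,
$$\|S_K\|\le R\qquad\text{and}\qquad-\langle a,S_K\rangle\le\mu R\sqrt{2\ell/d}.$$
On this event,
$$\|a-S_K\|^2\le\mu^2\Big(1+\frac{\sqrt2}{2d}+\frac1{16d\ell}\Big)\le\mu'^2.$$

For fixed $\omega$, substitute $c=a-S_K$, and then average over $\omega$. The failure probability of the idealized trial is
$$\mathbb E[\phi(a-S_K,\omega)]\le2\cdot2^{-\ell}+\frac1{\operatorname{vol}\mathbb B(0,\mu)}\int_{\mathbb B(0,\mu')}\mathbb E_\omega[\phi(c,\omega)]\,dc.$$
The ratio of the two volumes is at most $\sqrt e<2$. Lemma 4 applies throughout the integral because $\mu'+2R\le2\mu$. Returning to the real run, we get
$$\mathbb E[\pi(a)]\le640\cdot56^2\,\frac{d^2\ell^4\Delta\epsilon}{\delta\mu^2}+7\cdot2^{-\ell}\le\frac{\Lambda^2}{\mu^2}.$$
The last step uses $7\cdot2^{-\ell}\le\epsilon^2/L^2\le\Delta\epsilon/(\delta\mu^2)$. ∎

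Theorem 1(ii) controls the same function $\pi$ on balls of every radius. We combine these scales to handle a general distribution.

*Proof of Theorem 2.* We first show that $a$ is rarely close to the boundary of $\mathcal A$. Fix $b$ and let $G=\{c-tb:c\in\mathcal A,\ t\ge0\}$. If $a+b\in G$, then $a\in G$. If $a\in\mathcal A$ and $a+b\in G$, convexity gives $a+b\in\mathcal A$. Hence
$$\mathbb P(a\in\mathcal A,\ a+b\notin\mathcal A)\le\mathbb P(a\in G)-\mathbb P(a+b\in G)\le\|b\|/\sigma.$$
If $a\in\mathcal A$ but $\mathbb B(a,t)\not\subseteq\mathcal A$, then separation and (3) give $a+2tZ\notin\mathcal A$ with probability at least $3/32$ over $Z$. Therefore
$$\mathbb P\big(a\in\mathcal A,\ \mathbb B(a,t)\not\subseteq\mathcal A\big)\le22\sqrt d\,t/\sigma. \tag{4}$$

Put $\mu_i=2^i\Lambda$ and $\mathcal A_i=\{z:\mathbb B(z,3\mu_i)\subseteq\mathcal A\}$. Let the $U_i$ be uniform on $\mathbb B(0,\mu_i)$, independent of each other and of $a$. Define
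$$g_0=\pi\mathbf 1_{\mathcal A},\qquad g_i(z)=\mathbb E[g_0(z+U_1+\dots+U_i)],\qquad e_i=\mathbb E[(g_i\mathbf 1_{\mathcal A_i})(a)].$$
For $i\ge1$, we have $\|U_1+\dots+U_{i-1}\|\le\mu_i$. Conditioning on this sum and applying Theorem 1(ii) shows that $g_i\le4^{-i}$ on $\mathcal A_i$. The same bound is trivial for $i=0$.

Since $a$ is $\sigma$-diffuse,
$$e_i\le\mathbb E[(g_i\mathbf 1_{\mathcal A_i})(a+U_{i+1})]+4^{-i}\mu_{i+1}/\sigma.$$
The event $a+U_{i+1}\in\mathcal A_i$ forces $a\in\mathcal A$. Splitting according to whether $a\in\mathcal A_{i+1}$ bounds the expectation on the right by $e_{i+1}+4^{-i}\mathbb P(a\in\mathcal A\setminus\mathcal A_{i+1})$. By (4),
$$e_i\le e_{i+1}+134\cdot2^{-i}\sqrt d\,\Lambda/\sigma.$$
As $e_i\to0$, summing gives $e_0\le268\sqrt d\,\Lambda/\sigma$. Finally, (4) gives $\mathbb E[g_0(a)]\le e_0+66\sqrt d\,\Lambda/\sigma$. ∎

### 4.3 Lower Bounds

The following theorem shows that the tilt is necessary and limits what it can achieve. It holds even if the algorithm is told $a$ and sees each sampled function in full.

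**Theorem 3.** *Let $L\ge18\mu$ and $\Delta\ge36\mu\delta$, and let $a$ have any distribution on $\mathbb B(0,\mu)$. Each statement below holds for some convex instance $F$ with $\mathbb B(0,2\mu)\subseteq\mathcal A$.*

*(i) Given $\epsilon>0$, no point has margin $\epsilon$ for $f^a$ with probability at least $\min\{1,\Delta\epsilon/(36\delta\mu^2)\}$.*

*(ii) Given an algorithm that draws at most $N\ge1$ samples, put $\kappa=\min\{\frac L2(2N)^{-1/r},\,18\mu^2\delta/\Delta\}$. Then*
$$\mathbb P\big(\|\nabla f^a(\hat x)\|_\delta\ge\kappa/2\big)\ge\frac{\Delta\kappa}{288\,\delta\mu^2}.$$

*(iii) Given such an algorithm, if $a=0$ then $\mathbb P(0\notin\partial_\delta f(\hat x))\ge1/4$.*

Part (i) matches Theorem 1(ii) up to a factor $\mathcal O(d^2\ell^4)$. It also shows that the square root in Theorem 2 is necessary. Take $d=1$, let $a$ be uniform on $[-\sigma/2,\sigma/2]$, and condition on $|a|\le\mu=\sqrt{\Delta\epsilon/(36\delta)}$. For small $\epsilon$, with probability at least $\sqrt{\Delta\epsilon/\delta}/(3\sigma)$, the tilt is admissible and no point has margin $\epsilon$.

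By part (ii), exact stationarity with failure probability $q<1/16$ requires
$$N\ge\frac12\Big(\frac{L\Delta}{576\,q\mu^2\delta}\Big)^{\frac p{p-1}}. \tag{5}$$
Thus the power of $L$ in (2) is optimal, and polynomial dependence on $1/q$, $1/\mu$ and $1/\delta$ is unavoidable.

## 5 Conclusion

Exact Goldstein stationarity admits no worst-case sample bound, but it has polynomial query complexity under a random linear tilt. This holds for arbitrary Lipschitz objectives observed through heavy-tailed two-point feedback. The exactness concerns the tilted objective, and Theorem 3(iii) rules out the same guarantee for the untilted one.

We have not determined the optimal polynomial. Bounds (2) and (5) differ by a factor $\tilde{\mathcal O}(d^{2r+3}\Delta^2/(q\mu^2\delta^2))$. In particular, the best exponent of $1/q$ lies between $\frac p{p-1}$ and $\frac{2p-1}{p-1}$.

## References

[1] A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.

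[2] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

[3] Zhuanghua Liu, L. Luo. Zeroth-order nonconvex nonsmooth optimization with heavy-tailed noise. arXiv:2605.24513.

[4] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[5] J. Burke, A. Lewis, M. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.*, 2005.

[6] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[7] T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

[8] L. Chen, J. Xu, L. Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. *ICML*, 2023.

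[9] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

[10] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[11] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[12] L. Liu, Y. Wang, L. Zhang. High-probability bound for non-smooth non-convex stochastic optimization with heavy tails. *ICML*, 2024.

[13] Zijian Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473.

[14] T. El Bakkali, E. M. Chayti, Q. Zhang, I. Rahali, O. Saadi. Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394.

[15] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[16] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

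[17] O. Angel, S. Bubeck, Y. Peres, F. Wei. Local max-cut in smoothed polynomial time. *STOC*, 2017.

[18] Y. Giannakopoulos, A. Grosz, T. Melissourgos. On the smoothed complexity of combinatorial local search. arXiv:2211.07547.

[19] M. Ubl, K. Yazdani, M. Hale. Linear regularizers enforce the strict saddle property. arXiv:2205.09160.

[20] D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.

[21] D. Cortild, C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

[22] L. Devroye, G. Lugosi, G. Neu. Prediction by random-walk perturbation. *COLT*, 2013.

[23] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[24] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.

[25] K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.

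[26] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

[27] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.

## Appendix A. Supporting Lemmas

**Lemma 5.** *Let $w$ be uniform on the unit sphere of $\mathbb R^d$.*

*(a) ([25, Lemma 2.2]) For a unit vector $v$ and $t\ge0$, we have $\mathbb P(\langle w,v\rangle>t)\le e^{-dt^2/2}$. The same bound therefore holds for a uniform point of the unit ball.*

*(b) ([26, Lemma 9]) If $g$ is $G$-Lipschitz and $\mathbb Eg(w)=0$, then $\mathbb E[g(w)^4]\le(c_0G/\sqrt d)^4$ for an absolute constant $c_0$.*

**Lemma 6** ([27, Lemma 2]). *Suppose $\mathbb E|X-\mathbb EX|^p\le v^p$, $0<\alpha\le v$ and $0<\beta\le1/2$. With $\mathcal O((v/\alpha)^r\log(2/\beta))$ independent copies of $X$, the median of means is within $\alpha$ of $\mathbb EX$ with probability at least $1-\beta$. The hidden constant depends only on $p$.*

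The last lemma is a standard restart argument of Khasminskii type.

**Lemma 7.** *Let $X_1,\dots,X_n\in[0,B]$ be adapted to $(\mathcal F_t)$, with $\mathbb E[\sum_{k>t}X_k\mid\mathcal F_t]\le B$ for every $t\ge0$. Then $\mathbb P(\sum_kX_k>3\ell B)\le2^{-\ell}$ for every integer $\ell\ge1$.*

*Proof.* The sum exceeds $3B$ with probability at most $1/3$. When a partial sum first exceeds $3iB$, it is at most $(3i+1)B$. To exceed $3(i+1)B$, the remaining terms must contribute more than $2B$. By Markov's inequality, this has conditional probability at most $1/2$. ∎

## Appendix B. Convergence Analysis of the ZOTA Method

### B.1 Proof of Lemma 2

We follow the clipped online-to-nonconvex scheme of [3, 6, 12], bounding the clipping bias one direction at a time.

**The estimator.** Put $\nu=\theta\delta/(32L)$ and $\tau=(16(c_0L)^p/\theta)^{1/(p-1)}$. At a point $z$, draw $w$ uniformly from the unit sphere and form
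$$Y=\frac{\sqrt d}{2\nu}\big(H(z+\nu w;\xi)-H(z-\nu w;\xi)\big),\qquad g(z)=\sqrt d\,\bar Yw+b,$$
where $\bar Y$ is $Y$ clipped to $[-\tau,\tau]$.

For fixed $\xi$, the function $w\mapsto Y$ is odd and $\sqrt dL(\xi)$-Lipschitz. Lemma 5(b) gives $\mathbb E_wY^4\le(c_0L(\xi))^4$. Also $|Y-\bar Y|\le\tau^{1-p}|Y|^p$. For a unit vector $e$, Cauchy–Schwarz in $w$ yields
$$\big|\mathbb E[\sqrt d\langle w,e\rangle(Y-\bar Y)]\big|\le\tau^{1-p}\,\mathbb E_\xi\big[(\mathbb E_w|Y|^{2p})^{1/2}\big]\le\tau^{1-p}(c_0L)^p=\theta/16.$$
Let $\psi=h_\nu+\langle b,\cdot\rangle$. By Lemma 1 and $\bar Y^2\le\tau^{2-p}|Y|^p$,
$$\|\mathbb Eg(z)-\nabla\psi(z)\|\le\theta/16,\qquad\mathbb E\|g(z)\|^2\le V^2:=2d\tau^{2-p}(c_0L)^p+32d\theta^2.$$

**One round.** Set $T=\lceil(24V/\theta)^2\rceil=\mathcal O(d(L/\theta)^r)$, $D=\delta/(2T)$ and $\eta=D/(V\sqrt T)$. Start from $y_0=x$ and $v_1=0$. For $t=1,\dots,T$, draw $\alpha_t$ uniformly from $[0,1]$ and put
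$$y_t=y_{t-1}+v_t,\qquad g_t=g(y_{t-1}+\alpha_tv_t),\qquad v_{t+1}=\Pi_{\mathbb B(0,D)}(v_t-\eta g_t).$$

Suppose $\|\nabla h^b(x)\|_\delta>\theta$. Then some fixed $v^*$ of norm $D$ satisfies $\langle g,v^*\rangle\le-D\theta$ for all $g\in\partial_\delta h^b(x)$.

Let $\gamma_t=\int_0^1\nabla\psi(y_{t-1}+\alpha v_t)\,d\alpha$. The path stays in $\mathbb B(x,\delta/2)$ and $\nu\le\delta/2$, so Lemma 1 gives $\gamma_t\in\partial_\delta h^b(x)$. Let $\bar g_t$ be the mean of $g_t$ given the past. Then $\|\bar g_t-\gamma_t\|\le\theta/16$, and
$$\psi(y_T)-\psi(x)=\sum_t\langle\gamma_t,v^*\rangle+\sum_t\langle\gamma_t-\bar g_t,v_t-v^*\rangle+\sum_t\langle g_t,v_t-v^*\rangle+\sum_t\langle\bar g_t-g_t,v_t-v^*\rangle.$$

The first sum is at most $-\theta\delta/2$, and the second is at most $\theta\delta/16$. The regret bound for projected online gradient descent bounds the third by $D^2/(2\eta)+\frac\eta2\sum_t\|g_t\|^2$. This is a nonnegative variable with mean at most $DV\sqrt T$. The fourth is a martingale sum with expected absolute value at most $2DV\sqrt T$.

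By Markov's inequality, the last two sums total at most $6DV\sqrt T\le\theta\delta/8$ with probability at least $1/2$. Passing from $\psi$ to $h^b$ costs at most $2\nu L=\theta\delta/16$. Hence, with probability at least $1/2$,
$$h^b(y_T)-h^b(x)\le-\theta\delta/4. \tag{6}$$

**The procedure.** Step runs up to $m=\lceil\log_2(2/\beta)\rceil$ independent rounds from $x$. After each round, it estimates $h^b(y_T)-h^b(x)$ to accuracy $\theta\delta/16$ with failure probability $\beta/(2m)$. The variable $H(y_T;\xi)-H(x;\xi)$ has $p$th central moment at most $(L\delta)^p$, so Lemma 6 requires $\mathcal O((L/\theta)^r\log(4m/\beta))$ fresh queries.

Step returns the first $y_T$ whose estimate is at most $-3\theta\delta/16$. If there is none, it returns STAY.

All estimates are accurate except with probability $\beta/2$. When they are, a returned point gains at least $\theta\delta/8$, and any round satisfying (6) is accepted. If $\|\nabla h^b(x)\|_\delta>\theta$, all rounds violate (6) with probability at most $2^{-m}\le\beta/2$. This proves correctness. Summing over the rounds gives the query bound. ∎

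### B.2 Proof of Lemma 4

We use $\frac56\,6^{-j}\le\lambda_j\le6^{-j}$ and $n\epsilon^2=s^2$.

**Range of the walk.** The increments are independent and centered, with norm at most $4s\sqrt d$. Moreover,
$$\mathbb E\|S_n\|^2=16dn\epsilon^2\sum_j\lambda_j4^j\le48ds^2.$$
By the Kolmogorov–Doob maximal inequality, the walk moves farther than $10s\sqrt d$ within $n$ steps with probability less than $1/2$. Restart it each time this happens. Each completed stage has displacement at most $14s\sqrt d$, so leaving $\mathbb B(0,R)$ requires at least $\ell$ completed stages. By the strong Markov property, this has probability at most $2^{-\ell}$.

**The forward process.** Fix $c$ and put $c_k=c+S_k$. When $H=F^{c+S_K}$, iteration $k$ uses the oracle $F^{c_{k-1}}$. This oracle depends neither on $K$ nor on later increments. We may therefore define the iterations for all $k\le n$, without the query cap and independently of $K$. The trial is this process stopped at $K$, unless it is abandoned earlier.

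Let $\mathcal F_k$ be the history through iteration $k$. Let $n_*$ be the first $k$ with $\|S_k\|>R$, or $n$ if there is none. For $k\le n_*$ we have $\|S_k\|\le2R$, so $c_k\in\mathcal A$ and all answers are correct. We claim that
$$-\Delta\le f^{c_k}(x_k)-f^{c_k}(x_0)\le u_k\le0\qquad(k\le n_*). \tag{7}$$
The first inequality is admissibility, and the last is enforced by the reset. The middle one follows by induction. Changing the tilt adds exactly $\langle\zeta_k,x_{k-1}-x_0\rangle$ to the difference of function values. A returned point decreases $f^{c_k}$ by at least $\theta_{j_k}\delta/8$, because the last call of the probe has $b=\zeta_k$. A reset makes both sides zero.

**Frequency of descent.** Let $P_{k,j}$ be the probability, given $\mathcal F_{k-1}$, that $\mathrm{Probe}_J(F^{c_{k-1}},x_{k-1},Z,j)$ returns a point for a fresh $Z$. The increment $\zeta_k$ is centered and independent of $\mathcal F_{k-1}$, and resets only lower $u_k$. Hence
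$$\mathbb E[u_k-u_{k-1}\mid\mathcal F_{k-1}]\le-\frac\delta8\sum_{j=0}^J\lambda_j\theta_jP_{k,j}\le-\frac{\delta\epsilon}{10}\sum_{j=0}^J3^{-j}P_{k,j}.$$
The event $\{k\le n_*\}$ lies in $\mathcal F_{k-1}$. Summing and using (7), we obtain for every $t\ge0$ that
$$\mathbb E\bigg[\sum_{t<k\le n_*}\sum_{j=0}^J3^{-j}P_{k,j}\,\bigg|\,\mathcal F_t\bigg]\le10W. \tag{8}$$
This inequality controls both the cost of the trial and its final test.

**The query cap.** Let $X_k$ be the number of queries in iteration $k$ if $k\le n_*$, and zero otherwise. Level $j-1$ is reached only if levels $J,\dots,j$ all return points. Thus
$$\mathbb E[X_k\mid\mathcal F_{k-1}]\le\mathbf 1\{k\le n_*\}\,Q\Big(4^{-J}+\sum_{j=1}^J4^{1-j}P_{k,j}\Big).$$
By (8) and $n=4^J$, the conditional expected remaining cost is always at most $Q+40WQ\le41WQ$. Also $X_k\le2Q$. Lemma 7 gives $\mathbb P(\sum_kX_k>123\ell WQ)\le2^{-\ell}$.

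**The final test.** Given $K=k-1$ and $\mathcal F_{k-1}$, each of the $8\ell$ probes returns a point with probability $P_{k,0}$. Since $K$ is uniform and independent of the forward process, (8) gives
$$\mathbb P(K<n_*\text{ and the test fails})\le\frac{8\ell}n\,\mathbb E\sum_{k\le n_*}P_{k,0}\le\frac{80\ell W}n=\frac{80\ell\Delta\epsilon}{\delta s^2}.$$
Finally, $K\ge n_*$ implies that the walk left $\mathbb B(0,R)$. Adding the three failure probabilities proves the lemma. ∎

## Appendix C. Proof of the Lower Bounds

We prove Theorem 3 with $x_0=0$. Put $M=\lfloor\Delta/(9\mu\delta)\rfloor\ge4$ and $\gamma=4\mu/M$. Then $\gamma\le\mu$ and
$$36\mu^2\delta/\Delta\le\gamma\le72\mu^2\delta/\Delta.$$
In particular, $\kappa\le\gamma/2$.

**The instances.** Let $\varphi$ be the convex piecewise linear function with $\varphi(0)=0$ and slope $\gamma i$ on $I_i=[3\delta(i-\frac12),3\delta(i+\frac12)]$ for $|i|<M$. On the two remaining half-lines, its slopes are $\pm4\mu$. Write $x=(x_1,x')$. For $|\vartheta|\le\gamma/2$ and $\chi\in\{\pm1\}$, define
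$$F(x;\xi)=\varphi(x_1)+(\vartheta+\xi)x_1+2\mu\|x'\|.$$
In part (i), take $\xi=0$. In parts (ii) and (iii), let $\xi=2N\chi\kappa$ with probability $1/(2N)$ and $\xi=0$ otherwise. Then $\mathbb E\xi=\chi\kappa$ and $(\mathbb E|\xi|^p)^{1/p}=\kappa(2N)^{1/r}\le L/2$.

Let $\|c\|\le2\mu$. The Lipschitz constant of $F^c(\cdot;\xi)$ is at most $9\mu+|\xi|$, which gives Assumption 1.

For Assumption 2, the terms of $f^c$ involving $x'$ have a nonnegative sum. The coefficient $\vartheta+\mathbb E\xi+c_1$ has magnitude at most $3\mu$, so the minimum in $x_1$ is attained at some $|x_1|\le3\delta M$. Since $\varphi\ge0$, the gap is at most $9\mu\delta M\le\Delta$. Thus $\mathbb B(0,2\mu)\subseteq\mathcal A$.

For parts (i) and (ii), draw $\vartheta$ and $\chi$ uniformly and independently of everything else. A lower bound on average implies the same bound for some fixed pair. Let $i$ be an integer minimizing $e=|\gamma i+\vartheta+a_1|$. Then $|\gamma i|\le2\mu$, so $|i|<M$. For every $a$, the variable $e$ is uniform on $[0,\gamma/2]$.

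**Part (i).** The event $e<\epsilon$ has probability $\min\{1,2\epsilon/\gamma\}$. On it, the slope of $f^a$ in $x_1$ on $I_i$ lies in $(-\epsilon,\epsilon)$. An interval of length $2\delta$ meets at most two consecutive pieces. By monotonicity, their slopes are both above $-\epsilon$ or both below $\epsilon$. Hence no Goldstein subdifferential contains $\mathbb B(0,\epsilon)$.

**Part (ii).** The event $E=\{e\le\kappa/2\}$ has probability $\kappa/\gamma$. On $E$, the slope on $I_i$ has sign $\chi$, and every slope has magnitude at least $\kappa/2$. The slopes change sign at the left endpoint of $I_i$ if $\chi=1$, and at the right endpoint if $\chi=-1$.

A point with $\|\nabla f^a(x)\|_\delta<\kappa/2$ must have $x_1$ within $\delta$ of that endpoint. The endpoints are $3\delta$ apart, so no point works for both signs.

The first $N$ samples all vanish with probability at least $1/2$, independently of $(a,\vartheta,\chi)$. On that event, given $a$ and $\vartheta$, the output is independent of $\chi$. The failure probability is therefore at least
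$$\frac{\kappa}{4\gamma}\ge\frac{\Delta\kappa}{288\,\delta\mu^2}.$$

**Part (iii).** Take $a=0$ and fix $\vartheta=0$. Then $E$ is certain, and the argument for part (ii) gives failure probability at least $1/4$. ∎
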